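# The Limits of Variable Selection in the Tail Single-index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tail models restrict the conditional quantiles of a response only above a level $\tau_c$. We determine which covariates can be shown, with uniform error control, to affect these quantiles. When the covariate distribution is known and continuous and no further structure is imposed, the answer is exact. A covariate can be detected if and only if a tail risk ratio, which we define, exceeds $1/(1-\tau_c)$. For independent Gaussian covariates, the same boundary holds for alternatives with one active covariate in the tail single-index model with a monotone link and $s\le p^{1/3}$ nonzero coefficients, once $s\log p\gg n$. A log-linear effect on the extreme value index of a Pareto response then has the sharp detection threshold $\frac12\log\{1/(1-\tau_c)\}\{3/(2\log n)\}^{3/2}$. When instead $s\log p\ll n\le p$, the minimax detection rate for an effect on a small exceedance probability is $n^{-1/2}+s\log p/n$. A linear-time test attains a slower rate, which we match with a lower bound for low-degree polynomials.

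*Key words and phrases:* detection boundary, extreme quantile, extreme value index, single-index, variable selection.

## 1. Introduction

Studies of rare events often aim to name their drivers, such as the pollutant behind the days of highest mortality or the characteristics behind the largest insurance claims. A covariate may move ordinary outcomes and have no bearing on extreme ones. Tail models allow for this by describing the conditional quantiles above a level $\tau_c$ and leaving the rest of the distribution free.

Work on extremes with many covariates falls into two groups. The first fixes the form of the regression. Tang, Wang and Li (2024) obtain estimation rates in a sparse linear tail model. Chen and Zhou (2026) obtain confidence intervals for coefficients under a known link and a constant extreme value index (EVI). The second group leaves the link unknown and reduces the dimension; see Gardes (2018) and Aghbalou et al. (2024). In this group, Xu, Wang and Li (2022) introduced the tail single-index model, which weakens the global model of Zhu, Huang and Li (2012). They used the fitted index to rank pollutants, and left variable selection as an open direction.

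We ask what any selection method can establish under an assumption on the tail alone. We take the covariate distribution as known. For the hypothesis of full conditional independence, this knowledge gives exact tests in any dimension (Candès et al., 2018), and regular effects of order $n^{-1/2}$ can be detected. The tail hypothesis behaves very differently, as three results show.

First, without structural assumptions, we characterize the detectable alternatives. If a covariate's tail risk ratio is at most $1/(1-\tau_c)$, no valid test has power above its size, at any sample size. A single test is consistent against every other alternative with a conditional density. Thus every fixed effect on a positive EVI is detectable, whereas large effects on the scale may not be.

Second, with independent Gaussian covariates, the boundary persists in the monotone tail single-index model when the index has too many nonzero entries to be learned. There we find the exact threshold, of order $(\log n)^{-3/2}$, for a log-linear effect on the EVI of a Pareto response.

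Third, for sparser indices in the same model, we find the minimax detection rate. We also give a linear-time procedure and a matching lower bound for low-degree polynomials.

Several ideas come from earlier work. The relation between testability and the convex hull of the null goes back to Kraft (1955). Shah and Peters (2020) hide a latent variable in the conditioning variables to show that conditional independence is untestable. Their obstacle disappears when the covariate distribution is known, and ours does not. Medarametla and Candès (2021) prove a related impossibility for conditional medians. Masten and Poirier (2018) study quantile independence as an identifying assumption. Our boundary resembles the inequality of Cornfield et al. (1959), although it needs no confounding. To our knowledge, the boundary and the detection thresholds for the tail hypothesis are new.

Section 2 defines the tests and Section 3 states the theorems. Sections 4 and 5 discuss tuning and magnitudes, and Section 6 discusses the scope of the results. The proofs are in the Supplementary Material below.

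## 2. Methodology

### 2.1 Notation and the tail hypothesis

We observe $n$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. Write $S(y|\mathbf x)=P(Y>y|\mathbf X=\mathbf x)$, and let $Q_\tau(Y|\mathbf X)$ be the conditional quantile. Fix $\tau_c\in(0,1)$ and put $\delta=1-\tau_c$. For a finite measure $\Lambda$ on $\mathbb R$, let $\bar\Lambda(y)=\Lambda(y,\infty)$ and $\Lambda^{\leftarrow}(u)=\inf\{y:\bar\Lambda(y)\le u\}$. The standard normal density and survival function are $\phi$ and $\bar\Phi$.

When covariate $j$ is under test, write $A=X_j$, $\mathbf W=\mathbf X_{-j}$ and $\mathbf x=(a,\mathbf w)$. Let $\Pi_{\mathbf w}$ be the law of $A$ given $\mathbf W=\mathbf w$. The hypothesis that $X_j$ is irrelevant to the tail is

$$H_j:\quad Q_\tau(Y|\mathbf X)\text{ is a function of }\mathbf W\text{ for all }\tau\in(\tau_c,1).$$

Let $\mathcal N_j$ be the set of laws with the given covariate distribution that satisfy $H_j$. The tail single-index model is

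$$Q_\tau(Y|\mathbf X)=G_\tau(\mathbf X^T\boldsymbol\beta),\qquad \tau\in(\tau_c,1),\quad \|\boldsymbol\beta\|=1. \tag{2.1}$$

Let $\mathcal M(s)$ be the set of laws satisfying (2.1) with $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, $\|\boldsymbol\beta\|_0\le s$, and every $G_\tau$ nondecreasing. Let $\mathcal M_j(s)\subset\mathcal N_j$ be the subset with $\beta_j=0$.

**Proposition 2.1.** *$H_j$ holds if and only if the law of $Y$ given $\mathbf X$ is*

$$\delta U_{\mathbf W}+(1-\delta)L_{\mathbf X}, \tag{2.2}$$

*where, for some function $q$, the probability measures $U_{\mathbf W}$ and $L_{\mathbf X}$ are carried by $[q(\mathbf W),\infty)$ and $(-\infty,q(\mathbf W)]$, respectively. In that case,*

$$\delta\bar U_{\mathbf W}(y)\le S(y|\mathbf X)\le \bar U_{\mathbf W}(y)\quad\text{for all }y. \tag{2.3}$$

Now let $P$ have a conditional density $f(t|\mathbf x)$ with respect to a $\sigma$-finite measure $\nu$. This covers both continuous and count responses. The part of the conditional law that is shared by all values of $X_j$ is

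$$\Lambda_{\mathbf w}(dt)=f_*(t|\mathbf w)\,\nu(dt),\qquad f_*(t|\mathbf w)=\operatorname*{ess\,inf}_{a\sim\Pi_{\mathbf w}}f(t|a,\mathbf w).$$

The **tail risk ratio** is

$$R_j(P)=\inf\{R\ge1:\ \text{almost surely, } S(y|\mathbf X)\le R\,\bar\Lambda_{\mathbf W}(y)\text{ for all }y\},$$

with $\inf\emptyset=\infty$.

### 2.2 Two tests that need no model

For a level $y$, a set $B\subset\mathbb R^p$, and a function $h$ bounded away from zero and infinity, define

$$\psi(\mathbf x,t)=I(t>y)\Big\{\delta I(\mathbf x\in B)-P(\mathbf X\in B|\mathbf W=\mathbf w)\frac{h(\mathbf x,t)}{\bar h(\mathbf w,t)}\Big\}, \tag{2.4}$$

where $\bar h(\mathbf w,t)=\int h(a,\mathbf w,t)\Pi_{\mathbf w}(da)$. Let $y$ range over the rationals and $B$ over the algebra generated by rational boxes. Let $h$ range over the positive, rational-valued simple functions on the corresponding algebra in $\mathbb R^{p+1}$. This gives a sequence $\psi_1,\psi_2,\ldots$, which we rescale so that $|\psi_l|\le1$. The *universal test* rejects $H_j$ when

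$$E_{n}=\sum_{l,m\ge1}2^{-l-m}\prod_{i=1}^n\{1+2^{-m}\psi_l(\mathbf X_i,Y_i)\}\ge1/\alpha .$$

A simpler test suffices for the EVI effects studied below. Suppose $X_j\sim N(0,1)$ is independent of $\mathbf W$, and define $a_n$ by $\bar\Phi(a_n)=\min(1/2,n^{-1/3}\log n)$. Among the observations with $Y_i>e^m$, let $N_m^+$ count those with $X_{ij}>a_n$, and let $N_m^-$ count those with $X_{ij}<-a_n$. The *count test* rejects when, for some integer $m\ge1$,

$$2\Pr\Big\{\mathrm{Bin}\Big(N_m^++N_m^-,\frac1{1+\delta}\Big)\ge\max(N_m^+,N_m^-)\Big\}\le\frac{\alpha}{m(m+1)},$$

where the counts are held fixed in the binomial probability.

### 2.3 Three-step selection in the sparse model

Fix $y>0$ and let $\boldsymbol\mu=E\{\mathbf XI(Y>y)\}$. This is the first moment used in tail inverse regression (Aghbalou et al., 2024). Define

$$\varepsilon_n=\Big(\frac{s\log p}{n}\Big)^{1/2},\qquad r_n=n^{-1/2}+\varepsilon_n^2,\qquad r_n'=\frac{\varepsilon_n}{\sqrt{\log(1/\varepsilon_n)}}.$$

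The first step computes the sample version $\hat{\boldsymbol\mu}$. The second computes a bound $\hat\pi$ for the probability of the covariate region in which the unrestricted part of the distribution can exceed $y$. The third selects $X_j$ when

$$|\hat\mu_j|>\hat\pi+\lambda_\alpha,\qquad \lambda_\alpha=n^{-1/2}\{1+\sqrt{8\log(2/\alpha)}\}. \tag{2.5}$$

We give two versions of the second step. Let $P_n$ be the empirical measure. The *scan test* uses

$$\hat\pi=\sup\{P(\mathbf X\in D):\ P_n(\mathbf X\in D,Y>y)\ge\tfrac\delta2P(\mathbf X\in D)\},$$

where $D$ ranges over $\emptyset$, $\mathbb R^p$ and the half-spaces with $s$-sparse normal vectors.

The *fast test* splits the sample into halves; we take $n$ even. It estimates $\boldsymbol\mu$ on the first half and soft-thresholds each coordinate at $6\sqrt{\log p/n}$, giving $\tilde{\boldsymbol\mu}$. Let $\mathbf b=\tilde{\boldsymbol\mu}/\|\tilde{\boldsymbol\mu}\|$, or any unit vector if $\tilde{\boldsymbol\mu}=\mathbf 0$. Define $t_n$ by $\bar\Phi(t_n)=n^{-3/4}$, and make two checks:

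1. $P_n(Y>y)\le0.3\,\delta$.
2. In the second half, the proportion of observations with $Y>y$ and $\mathbf b^T\mathbf X>t_n$ is at most $(3\delta/8)n^{-3/4}$.

If either check fails, set $\hat\pi=\infty$. Otherwise set $\hat\pi=C_0r_n'\,I(\|\tilde{\boldsymbol\mu}\|<C_0\varepsilon_n)$, where $C_0=960/\delta$. The procedure takes $O(np)$ operations.

## 3. Theoretical properties

We use the following conditions. Both $p$ and $s$ may depend on $n$, whereas $\tau_c$ and $\alpha\in(0,1/3)$ are fixed.

- **C1.** The law of $\mathbf X$ is known, and the law of $\mathbf X_{-j}$ has no atoms.
- **C2.** $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, $n\le p$, and $1\le s\le p^{1/3}$.

A test is a function $\mathcal T$ of the sample with values in $[0,1]$. Its size over a class of laws is the supremum of $E\mathcal T$ over that class.

**Theorem 1.** *Assume C1, and let $P$ have a conditional density.*

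*(a) If $R_j(P)\le1/(1-\tau_c)$, then for every $n$, the power of every test at $P$ is at most its size over $\mathcal N_j$.*

*(b) The universal test has size at most $\alpha$ over $\mathcal N_j$, for every $n$. If $R_j(P)>1/(1-\tau_c)$, then $\liminf n^{-1}\log E_n>0$ almost surely under $P$, so the power tends to one.*

**Remark 1.** Applying the universal test to each covariate at level $\alpha/p$ controls the familywise error. For fixed $P$, it eventually selects every covariate with $R_j>1/\delta$. By (a), any method with this error control selects each remaining covariate with probability at most $\alpha$.

**Remark 2.** Suppose $S(\cdot|\mathbf x)$ is regularly varying with index $-1/\gamma(\mathbf x)<0$. If $R_j<\infty$, then $S(y|a,\mathbf w)\le R_jS(y|a',\mathbf w)$ for all $y$ and almost all $(a,a',\mathbf w)$, so $\gamma$ does not depend on $a$. Hence every fixed effect on the EVI is detectable. For a scale effect, $S(y|\mathbf x)=\min\{1,c(x_j)y^{-1/\gamma}\}$ with independent covariates, direct calculation gives $R_j=\operatorname{ess\,sup}c/\operatorname{ess\,inf}c$.

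The null laws used for Theorem 1(a) depend on $\mathbf W$ in an irregular way. In high dimensions, one fixed monotone link produces the same boundary. Define

$$\theta_n^*=\frac12\log\Big(\frac1{1-\tau_c}\Big)\Big(\frac{3}{2\log n}\Big)^{3/2}.$$

**Theorem 2.** *Assume C2 and $s\log p/n\to\infty$.*

*(a) Let $Y$ depend on $\mathbf X$ only through $X_1$, with a fixed conditional density for which $R_1(P)<1/(1-\tau_c)$. Then the power of every test at $P$ exceeds its size over $\mathcal M_1(s)$ by at most $o(1)$.*

*(b) Let $S(y|\mathbf x)=y^{-1/\gamma(\mathbf x)}$ for $y\ge1$, with $\gamma(\mathbf x)=\gamma e^{\theta_nx_1}$ and $\gamma>0$. Fix $\eta\in(0,1)$. If $0\le\theta_n\le(1-\eta)\theta_n^*$, the conclusion of (a) holds. If $\theta_n\ge(1+\eta)\theta_n^*$, the count test has power tending to one. Its size over all of $\mathcal N_1$ is at most $\alpha$.*

*Both lower bounds use only null laws with a link of the form*

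$$G_\tau(z)=\Lambda^{\leftarrow}\big[\delta'\,\bar\Phi(z)\{(1-\tau)/\delta\}^{1/k}\big], \tag{3.1}$$

*where the measure $\Lambda$ and the constants $\delta'$ and $k$ do not depend on $n$.*

**Remark 3.** In (b), and in the scale example of Remark 2, the link (3.1) is a constant multiple of $\bar\Phi(z)^{-\gamma}(1-\tau)^{-\gamma/k}$. It is analytic and increasing, its logarithm has a bounded second derivative in $z$, and its conditional tails are exactly Pareto. If dense indices and even links are allowed, the lower bounds hold for $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ as soon as $p/n\to\infty$; see Section S3.

We next consider sparser indices. The alternatives are

$$\mathcal A_j(r)=\{P\in\mathcal M(s):\ S(y|\mathbf X)\le\delta/4\text{ almost surely},\ |\mu_j|\ge r\}.$$

For these laws, $y$ lies in the tail for every $\mathbf x$, and $\boldsymbol\mu$ is proportional to $\boldsymbol\beta$. The null class carries no such restriction. Below, $c$ and $C$ are positive constants depending only on $\tau_c$ and $\alpha$.

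**Theorem 3.** *Assume C2 and $s\log p/n\to0$.*

*(a) The scan test has size at most $\alpha+o(1)$ over $\mathcal M_j(s)$. Its power is at least $1-\alpha-o(1)$, uniformly over $\mathcal A_j(Cr_n)$.*

*(b) Every test of size at most $\alpha+o(1)$ over $\mathcal M_j(s)$ has power at most $2\alpha+o(1)$ at some law in $\mathcal A_j(cr_n)$.*

**Theorem 4.** *Assume C2 and $s\log p/n\to0$.*

*(a) The fast test has size at most $\alpha+o(1)$ over $\mathcal M_j(s)$. Its power is at least $1-\alpha-o(1)$, uniformly over $\mathcal A_j(Cr_n')$ and over the laws in $\mathcal A_j(Cn^{-1/2})$ with $\|\boldsymbol\mu\|\ge C\varepsilon_n$.*

*(b) There are a law $P\in\mathcal A_j(cr_n')$ and a mixture $\bar P$ of $n$-fold products of laws in $\mathcal M_j(s)$ such that*

$$|E_{\bar P}g-E_Pg|\le o(1)\{\mathrm{Var}_P(g)\}^{1/2}.$$

*The bound is uniform over square-integrable statistics $g$ that are polynomials of degree at most $cs$ in $\mathbf W_1,\ldots,\mathbf W_n$, with coefficients depending arbitrarily on the pairs $(A_i,Y_i)$.*

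**Remark 4.** In the global single-index model, $\beta_j=0$ implies $\mu_j=0$. Rule (2.5) with $\hat\pi=0$ then attains the rate $n^{-1/2}$ for every $s$ and $p$. In the tail model, under the conditions of Theorem 3, this rate is uniformly attainable if and only if $s\log p=O(\sqrt n)$. The rate $r_n$ also occurs in sparse linear regression, where it is caused by an unknown covariate distribution (Cai and Guo, 2017). Here it is caused by the unrestricted lower quantiles.

**Remark 5.** When $s\gg\log p$, Theorem 4(b) is the usual evidence that polynomial-time tests cannot improve on $r_n'$ (Kunisky, Wein and Bandeira, 2022). It is not a proof for all such tests. Xie and Huang (2026) give evidence of this kind for testing in sparse linear regression.

**Remark 6.** The bound $\hat\pi$ is common to all covariates. The proofs therefore show that replacing $\alpha$ by $\alpha/p$ in (2.5) gives familywise error at most $\alpha+o(1)$ over $\mathcal M(s)$. Suppose $S(y|\mathbf X)\le\delta/4$, $\|\boldsymbol\mu\|\ge C\varepsilon_n$, and every nonzero $|\mu_j|$ is at least $C\sqrt{\log p/n}$. Then the fast procedure recovers the support of $\boldsymbol\beta$ with probability at least $1-\alpha-o(1)$.

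## 4. Selection of $\tau_c$ and $y$

The level $\tau_c$ is part of the hypothesis and cannot be left unspecified. To see this, take any $P$ and a large $K$. With probability $\delta$, replace $Y$ by $K$ times an independent Pareto variable on $[1,\infty)$. Otherwise replace it by $\min(Y,K)$. The new law satisfies every $H_j$, and its total variation distance from $P$ is at most $\delta+P(Y>K)$. Hence a test that is valid for all $\tau_c<1$ has no power beyond its level. The same argument applies to the unrestricted hypothesis that the EVI is constant.

The choice of $y$ in Section 2.3 affects power but not validity. It should be high enough that the conditional exceedance probabilities are below $\delta/4$. We have not optimized the numerical constants.

## 5. Numerical illustration

The following values are computed from the formulas and are not simulation results.

Take $\tau_c=0.95$ and $\gamma=1/3$ in the scale example of Remark 2. A covariate can multiply every conditional quantile by $20^{1/3}\approx2.71$ across its range and remain undetectable. Its association with $Y$ is obvious in the data. What cannot be established is that it acts above the conditional $0.95$ quantile.

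For the same $\tau_c$, the asymptotic threshold $\theta_n^*$ is $0.115$ at $n=4017$, the size of the mortality data in Xu, Wang and Li (2022). It is $0.054$ at $n=10^6$. This increase in sample size roughly halves the threshold, whereas it would divide a root-$n$ threshold by about sixteen.

## 6. Discussion

An assumption on the tail alone is costly because an observation that is extreme in the sample may be ordinary given its covariates. Theorems 1 and 2 give the exact cost when such observations cannot be identified. Theorems 3 and 4 give the cost of bounding their number.

Further assumptions can remove the obstacle. If $q(\mathbf W)\le y_0$ for a known $y_0$, then $H_j$ makes $\max(Y,y_0)$ conditionally independent of $X_j$, and standard tests apply. The link in Remark 3 is unbounded, as is its second derivative on the original scale. Theorem 2 therefore does not cover classes with a fixed bound on either. The lower bounds in Theorems 3 and 4 use step links and a weak total signal.

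Our lower bounds remain valid when the covariate distribution is unknown, but our tests need that distribution. The sparse rates for correlated covariates and for nonmonotone links remain open.

## Supplementary Material

### S1. The decomposition and a masking lemma

**Proof of Proposition 2.1.** Given $\mathbf X$, the response has the law of $Q_\xi(Y|\mathbf X)$ with $\xi$ uniform on $(0,1)$. Under $H_j$, splitting on $\{\xi>\tau_c\}$ gives (2.2), with $q=\lim_{\tau\downarrow\tau_c}Q_\tau$. Conversely, (2.2) gives $Q_\tau=U_{\mathbf W}^{\leftarrow}\{(1-\tau)/\delta\}$ for $\tau>\tau_c$. Finally, $0\le\bar L_{\mathbf X}\le\bar U_{\mathbf W}$ gives (2.3). ∎

**Lemma 1.** *Let $(F_a)$ be probability measures and $\Lambda$ a measure such that $\Lambda\le F_a$ and $\bar F_a\le R\bar\Lambda$ for all $a$, where $R<1/\delta$. Choose $\delta'\in(\delta,1/R)$ and $k\ge2$ with $\delta k/(k-1)\le\delta'$. From $v\in(0,1)$ one can generate a message $\Xi$, and from $(\Xi,a)$ a response $Y$, with the following properties.*

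*(i) Given $(a,v)$, the $\tau$th quantile of $Y$ is $\Lambda^{\leftarrow}[\delta'v\{(1-\tau)/\delta\}^{1/k}]$ for every $\tau>\tau_c$.*

*(ii) If $v=V$ is uniform, then $Y\sim F_a$.*

*(iii) For uniform $V$, its conditional density given $\Xi$ is at most $e^{J(\Xi)}$, where $J\ge0$, and $EJ(\Xi)$ is finite and depends only on $(\delta,\delta',k,R)$.*

**Proof.** Letting $y\to-\infty$ shows that $\Lambda(\mathbb R)\ge1/R>\delta'$. Let $V$ and $\xi$ be independent and uniform. The density of $V\xi^{1/k}$ is

$$w(x)=\frac{k}{k-1}(1-x^{k-1}),\qquad 1-x\le w(x)\le \frac{k}{k-1}.$$

Let $U$ be the law of $\Lambda^{\leftarrow}(\delta'V\xi^{1/k})$. The map $\Lambda^{\leftarrow}$ carries Lebesgue measure on $(0,\Lambda(\mathbb R))$ to $\Lambda$, and $\delta w\le\delta'$. Hence $\delta U\le\Lambda$, and $L_a=(F_a-\delta U)/(1-\delta)$ is a probability measure. Since $V\xi^{1/k}\le V$, we have $\bar U\ge\min(1,\bar\Lambda/\delta')\ge\bar F_a$. It follows that

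$$\bar L_a\le\bar F_a\le R\bar\Lambda .$$

Put $\omega=R\delta'<1$, and partition $(0,1]$ into the cells $(\omega^{l+1},\omega^l]$, $l\ge0$. Given $v$, proceed as follows.

- With probability $\delta$, let $\Xi=v\xi^{1/k}$ and $Y=\Lambda^{\leftarrow}(\delta'\Xi)$.
- Otherwise, let $\Xi$ be the cell containing $v$, draw $V'$ uniformly from that cell, and let $Y=L_a^{\leftarrow}(V')$.

Let $q=\Lambda^{\leftarrow}(\delta'v)$. In the first branch, $Y\ge q$. In the second, $\bar L_a(q)\le R\delta'v=\omega v<V'$, so $Y\le q$. The quantile formula in the proof of Proposition 2.1 gives (i).

If $v$ is uniform, so is $V'$. The two branches then have laws $U$ and $L_a$, which gives (ii).

In the first branch, the density of $\Xi$ at $x$ given $v$ is $kx^{k-1}v^{-k}I(x<v)\le k/x$. The conditional density of $V$ is therefore at most $k/\{\Xi(1-\Xi)\}$. In the second branch, it is at most the reciprocal of the cell length. Both bounds have integrable logarithms, which gives (iii). ∎

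### S2. Proof of Theorem 1

**(a)** First suppose $R_j(P)<1/\delta$. By Fubini's theorem, $\Lambda_{\mathbf w}$ is dominated by the law of $Y$ given $\mathbf X=(a,\mathbf w)$, for almost all $(a,\mathbf w)$. Apply Lemma 1 for each $\mathbf w$; its formulas are measurable in $\mathbf w$. By (i), every measurable choice $v=v(\mathbf w)$ yields a law in $\mathcal N_j$.

By C1, we can partition the range of $\mathbf W$ into $M$ sets of probability $1/M$. Let $v$ take independent uniform values on these sets. This defines a mixture of $n$-fold products of null laws. Condition on covariates for which $\mathbf W_1,\ldots,\mathbf W_n$ fall in distinct sets. By (ii), the responses are then independent, with the same conditional laws as under $P$. The mixture is therefore within $n^2/M$ of $P^n$ in total variation. Letting $M\to\infty$ proves the claim.

Now suppose $R_j(P)=1/\delta$. Let $F_{\mathbf x}$ and $F_{\mathbf w}$ be the laws of $Y$ given $\mathbf X=\mathbf x$ and given $\mathbf W=\mathbf w$. Replace $F_{\mathbf x}$ by $(1-\eta)F_{\mathbf x}+\eta F_{\mathbf w}$, and $\Lambda_{\mathbf w}$ by $(1-\eta)\Lambda_{\mathbf w}+\eta F_{\mathbf w}$. Since $\bar\Lambda_{\mathbf w}\le\bar F_{\mathbf w}$, Lemma 1 applies with $R=(1-\eta)/\delta+\eta<1/\delta$. The sample law changes by at most $n\eta$ in total variation. Let $\eta\to0$.

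**(b)** Under $H_j$, the component $\delta U_{\mathbf W}$ in (2.2) does not depend on $A$, and $h/\bar h$ integrates to one under $\Pi_{\mathbf W}$. Hence

$$E\{I(Y>y)h/\bar h\mid\mathbf W\}\ge\delta\bar U_{\mathbf W}(y).$$

By (2.3),

$$E\{\delta I(\mathbf X\in B,Y>y)\mid\mathbf W\}\le\delta P(\mathbf X\in B|\mathbf W)\bar U_{\mathbf W}(y).$$

Thus $E\psi\le0$ for every $\psi$ in (2.4). So $E(E_n)\le1$, and Markov's inequality gives the size.

Suppose $R_j(P)>1/\delta$. By right continuity, there is a rational $y$ for which $B=\{\mathbf x:\delta S(y|\mathbf x)>\bar\Lambda_{\mathbf w}(y)\}$ has positive probability. Take $h_m=\exp\{-m\min(f,m)\}$ and consider

$$f_m(t|\mathbf w)=\int h_mf\,d\Pi_{\mathbf w}\Big/\int h_m\,d\Pi_{\mathbf w}.$$

Because $h_m$ is a nonincreasing function of $f$, we have $f_*\le f_m\le\int f\,d\Pi_{\mathbf w}$. For $m>f_*+2\eta$, the set $\{f>f_*+2\eta\}$ contributes at most

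$$e^{-m\eta}\int f\,d\Pi_{\mathbf w}\Big/\Pi_{\mathbf w}(f\le f_*+\eta)$$

to $f_m$. Hence $f_m\to f_*$ almost everywhere. By dominated convergence, the function (2.4) built from $(y,B,h_m)$ has mean tending to

$$E\big[I(\mathbf X\in B)\{\delta S(y|\mathbf X)-\bar\Lambda_{\mathbf W}(y)\}\big]>0 .$$

Fix $m$ for which the mean is positive. Let $\tilde P$ be obtained from $P$ by redrawing $A$ from $\Pi_{\mathbf W}$. Approximate $I_B$ and $h_m$ in $L^1(P+\tilde P)$ by members of the countable families, keeping the approximations of $h_m$ between fixed positive constants. The conditional averages in (2.4) then converge in $L^1(P)$. Hence $E_P\psi_l>0$ for some $l$.

For all large $m'$, we therefore have $E_P\log(1+2^{-m'}\psi_l)>0$. The strong law applied to this term of $E_n$ completes the proof. ∎

### S3. Proof of Theorem 2 and Remark 3

We use two standard facts. First, let $(Z,Z')$ be a standard normal pair with correlation $\rho\in[0,1]$. Gaussian hypercontractivity (Nelson, 1973) gives $E\{h(Z)h(Z')\}\le\|h\|_{1+\rho}^2$. For $h\ge0$ with $Eh(Z)=1$, this implies

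$$E\{h(Z)h(Z')\}\le\|h\|_\infty^{2\rho}. \tag{S.1}$$

Second, let $\boldsymbol\beta$ equal $s^{-1/2}$ on a uniformly chosen $s$-subset of $\{2,\ldots,p\}$, and zero elsewhere. Let $\boldsymbol\beta'$ be an independent copy, and put $\rho=\boldsymbol\beta^T\boldsymbol\beta'$. Then $s\rho$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}\{s,s/(p-1)\}$ (Hoeffding, 1963). Under C2, for $0\le x\le(s\log p)/6$,

$$Ee^{x\rho}\le\exp\{s^2e^{x/s}/(p-1)\}\le\exp(2p^{-1/6})=1+o(1). \tag{S.2}$$

**(a)** Apply Lemma 1 with $a=X_1$ and $v=\bar\Phi(\mathbf X^T\boldsymbol\beta)$. By (i), each $\boldsymbol\beta$ gives a law in $\mathcal M_1(s)$ with link (3.1). By (ii), we obtain $P$ if $v$ is instead uniform and independent of $\mathbf X$.

In both experiments, $(A_i,Y_i)$ is generated from $\Xi_i$ by the same kernel. It therefore suffices to compare the laws of $(\Xi_i,\mathbf W_i)_{i\le n}$. The messages have the same marginal law in both. Given the messages, the likelihood ratio of the mixture over $\boldsymbol\beta$ is

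$$E_{\boldsymbol\beta}\prod_ih_i(\mathbf X_i^T\boldsymbol\beta),$$

where $h_i(z)$ is the conditional density of $V$ given $\Xi_i$, evaluated at $\bar\Phi(z)$. By (S.1) and (iii), its conditional second moment is at most $E_\rho\exp\{2\rho\sum_iJ(\Xi_i)\}$.

Now $\sum_iJ(\Xi_i)=O_p(n)=o_p(s\log p)$. By (S.2), the conditional $\chi^2$ divergence is $o(1)$ with probability tending to one. The total variation distance therefore tends to zero.

**(b), lower bound.** Put $T=\gamma^{-1}\log Y$, so that $P(T>t|A=a)=\exp(-te^{-\theta_na})$. Choose $\zeta>0$ with $(1-\eta)(1+\zeta)^{3/2}<1$, and let

$$\Omega_n=\{(a,t):0\le t\le t_a\},\qquad t_a=(1+\zeta)\log n-a^2/2 .$$

On $\Omega_n$, we have $\theta_n|a|=O(1/\log n)$ and $t|a|\le\{2(1+\zeta)(\log n)/3\}^{3/2}$. The conditional density and the conditional survival function of $T$ both equal $\exp\{-t+\theta_nta+O(1/\log n)\}$ there. Hence there is a constant $K>1$ with $K^2<1/\delta$ such that, for large $n$, both lie in $[K^{-1}e^{-t},Ke^{-t}]$ on $\Omega_n$.

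Next, $P\{(A,T)\notin\Omega_n\}=o(1/n)$. Indeed, $P(t_A<0)=o(1/n)$. When $t_A\ge0$ and $n$ is large, the event $T>t_A$ implies

$$Te^{-\theta_nA}+A^2/2>(1+\zeta/2)\log n .$$

The left side has the $\mathrm{Gamma}(3/2,1)$ law, so this event also has probability $o(1/n)$.

Modify the conditional density outside $\Omega_n$. If $t_a\ge0$, use $P(T>t_a|a)e^{-(t-t_a)}$ for $t>t_a$. If $t_a<0$, use $e^{-t}$ for all $t>0$. The sample law changes by $o(1)$ in total variation, and the modified density lies in $[K^{-1}e^{-t},Ke^{-t}]$ for all $a$ and all $t>0$.

Lemma 1 now applies with $R=K^2$ and with $\Lambda$ equal to $K^{-1}$ times the Pareto law with EVI $\gamma$. Neither depends on $n$, so the proof of (a) applies unchanged.

**(b), upper bound.** Let $p_m^\pm=P(Y>e^m,\pm A>a_n)$. Under $H_1$, (2.3) gives $\delta p_m^+\le p_m^-$ and $\delta p_m^-\le p_m^+$. Given their sum, each count is thus binomial with success probability at most $1/(1+\delta)$. A union bound over the two signs and over $m$ gives size at most $\alpha$.

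Under the alternative, take $m=\lceil(2\gamma/3)\log n\rceil$ and $t=m/\gamma$. Since $a_n\sim\{(2/3)\log n\}^{1/2}$,

$$\frac{p_m^+}{p_m^-}\ge\exp\{t(e^{\theta_na_n}-e^{-\theta_na_n})\}\ge e^{2t\theta_na_n}\ge\delta^{-(1+\eta)+o(1)} .$$

Also, $np_m^+\ge n\bar\Phi(a_n)e^{-t}\ge e^{-1/\gamma}\log n$ for large $n$. With probability tending to one, the total count is therefore at least a constant times $\log n$, and the share of $N_m^+$ exceeds $1/(1+\delta)$ by a constant. By Hoeffding's inequality, the binomial probability is then at most $n^{-c'}$ for some $c'>0$. Since $m(m+1)=O(\log^2n)$, the test rejects. ∎

**Dense indices.** Use $v=2\bar\Phi(|\mathbf X^T\boldsymbol\beta|)$, with $\boldsymbol\beta$ uniform on the unit sphere of the last $p-1$ coordinates. We use the Hermite expansion of the likelihood ratio, as in Damian et al. (2024). Let $\mathsf H_m$ be the orthonormal Hermite polynomials, and let $Z=\mathbf X^T\boldsymbol\beta$. The second moment of the likelihood ratio is

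$$E_\rho\Big(\sum_{m\ge0}\rho^mE\big[E\{\mathsf H_m(Z)|\Xi\}^2\big]\Big)^n .$$

The odd coefficients vanish, and the even ones are at most one. Since $\rho^2\sim\mathrm{Beta}\{1/2,(p-2)/2\}$, the second moment is at most

$$E(1-\rho^2)^{-n}=\prod_{i=1}^n\frac{p-1-2i}{p-2-2i}.$$

This tends to one when $p/n\to\infty$. ∎

### S4. Proof of Theorem 3(a) and Theorem 4(a)

All $o(1)$ terms in this section are uniform over $\mathcal M(s)$. Since $|X_jI(Y>y)|\le|X_j|$, symmetrization bounds the centered moment generating function of $X_jI(Y>y)$ at $u$ by $E\cosh(2uX_j)=e^{2u^2}$. Hence

$$P(|\hat\mu_j-\mu_j|>x)\le2e^{-nx^2/8}. \tag{S.3}$$

Take $P\in\mathcal M(s)$ and put $Z=\mathbf X^T\boldsymbol\beta$. The decomposition (2.2) holds with $U$ and $q$ depending on $Z$. By monotonicity, $\{q(Z)>y\}=\{Z>t\}$ almost surely, for some $t\in[-\infty,\infty]$. Put $\pi=\bar\Phi(t)$. Then

$$S(y|\mathbf X)=S_1(Z)+S_2(\mathbf X),\qquad 0\le S_2\le I(Z>t),$$

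where $S_1(z)=\delta\bar U_z(y)$ is nondecreasing and equals $\delta$ for $z>t$.

Let $\kappa=\boldsymbol\beta^T\boldsymbol\mu$. For a unit vector $\mathbf u\perp\boldsymbol\beta$, the variable $\mathbf u^T\mathbf X$ is independent of $Z$. Hence $\mathbf u^T\boldsymbol\mu=E(\mathbf u^T\mathbf X\,S_2)\le\pi$, and

$$\|\boldsymbol\mu-\kappa\boldsymbol\beta\|\le\pi. \tag{S.4}$$

In particular, $\beta_j=0$ implies $|\mu_j|\le\pi$. By (S.3), both size claims follow once we show that

$$P(\pi\le\hat\pi+n^{-1/2})\to1. \tag{S.5}$$

In proving (S.5), we may assume $\pi>n^{-1/2}$. For power, note that (2.5) holds whenever $|\mu_j|>\hat\pi+2\lambda_\alpha$, outside an event of probability at most $\alpha$.

**The scan test.** We have $P(Z>t,Y>y)\ge\delta\pi$. By Chernoff's bound, the set $\{Z>t\}$ qualifies in the supremum with probability at least $1-e^{-\delta\sqrt n/8}$. This proves (S.5).

For power, we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5.1). For a class of sets with shatter coefficient $\mathsf S$, with probability at least $1-u$, every set in the class satisfies

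$$P_n-P\le2\sqrt{P_n\Delta},\qquad \Delta=\{\log\mathsf S(2n)+\log(4/u)\}/n .$$

This implies $P_n\le1.5P+4.5\Delta$. For the sets $\{\mathbf X\in D,Y>y\}$, we have $\mathsf S(2n)\le p^s(2n+1)^{s+1}$. Taking $u=1/p$ gives $\Delta=O(\varepsilon_n^2)$.

Under an alternative, every qualifying $D$ then satisfies

$$\tfrac\delta2P(\mathbf X\in D)\le\tfrac{3\delta}8P(\mathbf X\in D)+4.5\Delta .$$

Thus $\hat\pi\le36\Delta/\delta$, which proves Theorem 3(a).

**The fast test.** Apply (S.3) to the first half and take a union bound over coordinates. With probability tending to one, all coordinate errors are at most $6\sqrt{\log p/n}$. On this event, soft thresholding gives

$$\|\tilde{\boldsymbol\mu}\|\le\|\boldsymbol\mu\|,\qquad\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le12\sqrt{\log p/n}. \tag{S.6}$$

If $P(Y>y)>\delta/3$, the first check fails with probability tending to one. So assume $P(Y>y)\le\delta/3$. Then $\pi\le1/3$, and $0.43\le t\le\sqrt{\log n}$.

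For $u\in(0,\delta)$, the set $\{S_1>u\}$ is an upper half-line, possibly all of $\mathbb R$, that contains $(t,\infty)$. For $u\ge2\delta/3$, it has probability at most $1/2$ by Markov's inequality, so its endpoint lies in $[0,t]$. Since $E(ZS_2)\ge0$,

$$\kappa\ge\int_0^\delta E\{ZI(S_1>u)\}\,du\ge\frac\delta3\phi(t)\ge\frac\delta3t\pi .$$

Together with (S.4), this gives

$$\|\boldsymbol\mu\|\le\kappa\{1+9/(\delta t)^2\}^{1/2}\le8\kappa/\delta. \tag{S.7}$$

Suppose the first half satisfies (S.6) and $\pi>C_0r_n'I(\|\tilde{\boldsymbol\mu}\|<C_0\varepsilon_n)$. We claim that $\kappa\ge120\varepsilon_n$ for large $n$.

- If $\|\tilde{\boldsymbol\mu}\|\ge C_0\varepsilon_n$, the claim follows from (S.6) and (S.7).
- Otherwise $\pi>C_0r_n'$. The function $x\mapsto\phi\{\bar\Phi^{-1}(x)\}$ increases on $(0,1/2)$, and is asymptotic to $x\sqrt{2\log(1/x)}$ at zero. Hence $\phi(t)\ge C_0\varepsilon_n$, and the claim follows.

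By (S.6) and $\|\boldsymbol\beta\|_1\le\sqrt s$, we get $\boldsymbol\beta^T\tilde{\boldsymbol\mu}\ge\kappa-12\varepsilon_n\ge0.9\kappa$. Since $t_n\sim\sqrt{1.5\log n}$, (S.6) and (S.7) give, for large $n$,

$$0<\frac{t}{\mathbf b^T\boldsymbol\beta}\le\frac{(t^2+9/\delta^2)^{1/2}}{0.9}\le t_n .$$

Given $\mathbf b^T\mathbf X>t_n$, a new observation therefore has $Z>t$ with probability at least $1/2$. It follows that

$$P(Y>y,\ \mathbf b^T\mathbf X>t_n\mid\mathbf b)\ge(\delta/2)n^{-3/4}.$$

By Chernoff's bound, the second check fails with conditional probability tending to one. This proves (S.5).

Under an alternative, $S(y|\mathbf X)\le\delta/4$. Both checks then pass with probability tending to one, whatever the value of $\mathbf b$. Thus $\hat\pi\le C_0r_n'$. Since $n\le p$, we have $r_n'\ge n^{-1/2}$, and the first power claim follows.

For these laws $\pi=0$, so $\boldsymbol\mu$ is $s$-sparse by (S.4). Then (S.6) gives $\|\tilde{\boldsymbol\mu}\|\ge\|\boldsymbol\mu\|-12\varepsilon_n$. Hence $\hat\pi=0$ with probability tending to one when $\|\boldsymbol\mu\|\ge(C_0+12)\varepsilon_n$. This gives the second power claim. ∎

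### S5. Proof of Theorem 3(b) and Theorem 4(b)

Take $j=1$. Consider three response distributions: *low*, uniform on $(0,y)$; *middle*, uniform on $(y,2y)$; and *high*, a fixed Pareto law on $(2y,\infty)$. Let $\pi=\bar\Phi(t)\le\delta/8$. Draw $\boldsymbol\beta$ as in (S.2), and put $Z=\mathbf X^T\boldsymbol\beta$. Define $P_{\boldsymbol\beta}$ by the following mixing probabilities.

| | high | middle | low |
|---|---|---|---|
| $Z\le t$ | $\delta/16$ | $\delta/16$ | $1-\delta/8$ |
| $Z>t$ | $\delta$ | $(1-\delta)I(A>0)$ | $(1-\delta)I(A\le0)$ |

The quantiles above $\tau_c$ do not depend on $A$, and they are larger in the second row. Hence $P_{\boldsymbol\beta}\in\mathcal M_1(s)$.

Let $P$ use the second row with probability $\pi$, independently of $\mathbf X$. This is a monotone single-index model with index $X_1$. It satisfies

$$S(y|\mathbf X)\le\delta/8+\pi\le\delta/4,\qquad \mu_1=(1-\delta)\phi(0)\pi .$$

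Under $P$, each of the three categories has conditional probability at least $\delta/32$. Therefore

$$\frac{dP_{\boldsymbol\beta}}{dP}=1+\{I(Z>t)-\pi\}\,\chi(A,Y),\qquad|\chi|\le32/\delta,$$

where $\chi$ does not depend on $\boldsymbol\beta$. Put $\sigma^2=E_P\chi^2$, and expand $I(z>t)-\pi=\sum_{m\ge1}c_m\mathsf H_m(z)$. Under $P$, the vector $\mathbf W$ is independent of $(A,Y)$. The likelihood ratio of $\bar P=E_{\boldsymbol\beta}P_{\boldsymbol\beta}^n$ to $P^n$ thus has second moment $E\Psi(\rho)$, where

$$\Psi(\rho)=\{1+\sigma^2\Gamma(\rho)\}^n,\qquad\Gamma(\rho)=\sum_{m\ge1}c_m^2\rho^m=\Pr(Z>t,Z'>t)-\pi^2 .$$

**Theorem 3(b).** Since $\Gamma(\rho)\le\pi\rho$, we have $\Psi(\rho)\le\exp(n\sigma^2\pi\rho)$. Take $\pi=c_1\varepsilon_n^2$ with $c_1$ small. By (S.2), the total variation distance between $\bar P$ and $P^n$ tends to zero.

Next take $\pi=c_1n^{-1/2}$. Compare $P$ with the law obtained from it by replacing both indicators of the sign of $A$ by $1/2$. Under that law, $Y$ is independent of $\mathbf X$, so it belongs to $\mathcal M_1(s)$. The $\chi^2$ divergence per observation is $O(\pi^2)$. For small $c_1$, the two sample laws are within $\alpha$ in total variation.

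For each $n$, use the larger of these two values of $\pi$. This proves the claim.

**Theorem 4(b).** Project the likelihood ratio, in $L^2(P^n)$, onto the statistics of degree at most $d$ in $\mathbf W_1,\ldots,\mathbf W_n$. By orthogonality of the Hermite polynomials, the projection has squared norm $E\Psi_d(\rho)$, where $\Psi_d$ is the power series of $\Psi$ truncated at degree $d$. By the Cauchy–Schwarz inequality,

$$|E_{\bar P}g-E_Pg|^2\le\{E\Psi_d(\rho)-1\}\mathrm{Var}_P(g).$$

Put $\ell=\log(1/\pi)\ge1$. Applying (S.1) to $h(z)=I(z>t)/\pi$ gives $\Gamma(\rho)\le\pi^2(e^{2\ell\rho}-1)$. For $\rho\le1/\ell$, this is at most $7\pi^2\ell\rho$. For $\rho>1/\ell$, nonnegativity of the coefficients gives $\Psi_d(\rho)\le(\ell\rho)^d\Psi(1/\ell)$. In both cases,

$$\Psi_d(\rho)\le\exp\{(d+7\sigma^2n\pi^2)\ell\rho\}.$$

Take $\pi=c_1r_n'$ and $d\le c_1s$. For large $n$, we have $\ell\le2\log(1/\varepsilon_n)\le\log p$, and so

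$$(d+7\sigma^2n\pi^2)\ell\le(c_1+14\sigma^2c_1^2)\,s\log p .$$

For small $c_1$, this is at most $(s\log p)/6$. By (S.2), $E\Psi_d(\rho)=1+o(1)$. ∎
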